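# A Sharp Square-Root Limit on the Restricted Biorthogonality Condition of ObSTP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oblique subspace thresholding pursuit (ObSTP) pairs a measurement matrix $\Phi$ with a dual matrix $\tilde\Phi$. Its guarantee requires a small restricted biorthogonality constant $\theta_r(\tilde\Phi^*\Phi)$. We determine, within an absolute factor, how small the best dual can make this constant, in the worst case over matrices with restricted isometry constant $\delta_k\le\delta<1$. For $2\le r\le k$ and $K=(1-\delta^2)k$, the answer lies between $\delta(1+336K/r^2)^{-1/2}$ and $\delta\min\{1,r/\sqrt K\}$. So when $r\gg\sqrt K$, the best dual is asymptotically no better than $\tilde\Phi=\Phi$ in the worst case. For fixed $\delta$, the obstruction also occurs for Gaussian rows with a suitable invertible covariance, and it survives all column rescalings. These results limit the biorthogonality condition itself; they do not assert that ObSTP fails whenever the condition fails.

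**Keywords:** Compressed sensing, oblique pursuit, restricted biorthogonality property, restricted isometry property, lower bound

## I. Introduction

In compressed sensing, an $s$-sparse vector $x\in\mathbb R^N$ is to be recovered from $y=\Phi x+\mathrm n$, where $\Phi\in\mathbb R^{m\times N}$, $m<N$, and $\mathrm n$ is a perturbation. The usual tools are $\ell_1$ minimization, greedy pursuits and thresholding methods. Their guarantees are commonly stated through the restricted isometry property (RIP).

**Definition 1** ([1]): The restricted isometry constant $\delta_k(\Phi)$ is the least $\delta$ such that every $k$-sparse $x$ obeys
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2 .$$

For example, Song, Xia and Liu [2] proved that subspace thresholding pursuit (STP) succeeds when $\delta_{3s}<0.5340$. Anisotropic measurements can violate such a condition. Extending an idea of Schnass and Vandergheynst [3], Lee, Bresler and Junge [4] therefore replaced the transpose $\Phi^*$ in greedy pursuits by a second matrix $\tilde\Phi^*$. The RIP then gives way to the restricted biorthogonality property (RBOP).

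**Definition 2** ([4]): For a square matrix $M$, the restricted biorthogonality constant $\theta_r(M)$ is the least $\theta$ such that
$$|\langle w,Mx\rangle-\langle w,x\rangle|\le\theta\|w\|_2\|x\|_2$$
whenever $w$ and $x$ are supported in a common set of at most $r$ indices. In particular, $\delta_r(\Phi)=\theta_r(\Phi^*\Phi)$.

Y. Liu [5] applied this replacement to STP and called the result ObSTP. With $\theta=\theta_{3s}(\tilde\Phi^*\Phi)<1$ and step size $\mu>0$, the contraction factor given there is
$$\rho=\frac{2\theta(|\mu-1|+\mu\theta)\sqrt{1+2\theta^2}}{1-\theta^2},$$
and $\rho<1$ requires $\theta<0.535$. This is the threshold of STP again, so the gain lies in the freedom to choose $\tilde\Phi$.

We ask how much this freedom is worth. Suppose that $\Phi$ is only mildly anisotropic, say $\delta_k(\Phi)=0.55$. Then $\ell_1$ minimization recovers all signals of sparsity below $0.69k$ [6]. One might expect some dual to achieve $\theta_{3s}<0.535$ with $s$ proportional to $k$. We show that the correct worst-case order is $s\asymp\sqrt k$. Replacing $0.535$ by any other $\theta_0<1$ leaves the same barrier for every $\delta\in(\theta_0,1)$.

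The closest earlier results are the following.

- Juditsky and Nemirovski [7] construct duals by convex programming. They show that a small $\delta_k$ yields a dual certifying $\ell_1$ recovery at sparsity of order $\sqrt k$, and our upper bound follows their method. They also prove a $\sqrt m$ limit for their verifiable condition. That limit does not apply to the RBOP, which standard Gaussian matrices satisfy at order $m/\log N$.
- Cahill, Chen and Wang [8] construct matrices with the null space property of order $s$ for which no preconditioned matrix $P\Phi$ has small $\delta_{2s}$. This excludes duals of the form $P^*P\Phi$ at a comparable order.
- Xin, Wang, Gao and Wipf [9] study how far a preconditioner and a column scaling can reduce a restricted isometry constant. They point to tightly clustered dictionaries as an obstacle.

Our main contribution is the lower bound. It covers arbitrary duals, holds for matrices that already have the RIP, and reaches the optimal order $\sqrt{(1-\delta^2)k}$. Well above that order, its constant is asymptotically exact.

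Section II gives the construction, and Section III states the theorems. Section IV evaluates them at the threshold $0.535$, and Section V concludes. The proofs are in Section VI.

## II. Preliminaries

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $H_s$ keeps the $s$ entries of largest magnitude. For $0\le t<1$, put $\tau(t)=t/\sqrt{1-t^2}$.

**Definition 3:** The optimal biorthogonality constant of $\Phi$ and its worst-case value are
$$\vartheta_r(\Phi)=\inf_{\tilde\Phi}\theta_r(\tilde\Phi^*\Phi),\qquad \Theta(r,k,\delta)=\sup\{\vartheta_r(\Phi):\delta_k(\Phi)\le\delta\}.$$
The supremum is over matrices of all sizes. The dual may depend on $\Phi$ in any way, and its norm is unrestricted.

We use the following known lemma.

**Lemma 1** (Cai and Zhang [6, Lemma 1.1]): Let $j\ge0$ be an integer. If $\|v\|_\infty\le a$ and $\|v\|_1\le ja$, then $v$ is a convex combination of $j$-sparse vectors $u$ with $\operatorname{supp}u\subseteq\operatorname{supp}v$ and $\|u\|_\infty\le a$.

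Our lower bounds come from one explicit family of matrices.

---

**Construction 1**

Inputs: a power of two $q$, an integer $L\ge2$, and $d\in(0,1)$. Put $\sigma=\sqrt{1-d^2}$.

1) Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $q$. Put $F=H\otimes H$, whose entries are $\pm1/q$.

2) Identify $\mathbb R^n$ with $(\mathbb R^{q^2})^{\otimes L}\otimes\mathbb R^2$, so that $n=2q^{2L}$. For $1\le j\le L$, let $U_j$ act as $F$ on the $j$th factor, swap the two coordinates of the last factor, and act as the identity on the others.

3) Put $W=[U_1\ \cdots\ U_L]$ and $\Pi=W^*W/L$.

Output: the matrix $A$ defined, for $z\in\mathbb R^n$ and $u\in\mathbb R^{Ln}$, by
$$A(z,u)=\Big(\sigma z-dWu,\ \sqrt{\tfrac{L}{L-1}}\,(I-\Pi)u\Big).$$

---

Each $U_j$ is symmetric and orthogonal and has zero diagonal. Hence $WW^*=LI$, and $\Pi$ is an orthogonal projection of rank $n$. The matrix $A$ has $(L+1)n$ columns and rank $Ln$.

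The construction separates two scales. The matrix $W$ has coherence $q^{-2}$, so it is nearly isometric at sparsities well below $q^2$. However, $F$ maps the $q$-sparse vector $e_a\otimes He_b$ to the $q$-sparse vector $He_a\otimes e_b$. This is the Hadamard version of the Dirac comb of Donoho and Stark [10]. Averaging over these combs will constrain every dual already at order $2q$.

## III. Main Results

**Theorem 1:** Let $2\le r\le k$ be integers, let $0<\delta<1$, and put $K=(1-\delta^2)k$. Then
$$\frac{\delta}{\sqrt{1+336K/r^2}}\ \le\ \Theta(r,k,\delta)\ \le\ \delta\min\Big\{1,\frac r{\sqrt K}\Big\}.\tag{1}$$
The same bounds hold if the supremum defining $\Theta$ is taken over all $\Phi$ for which some $\Psi$ satisfies $\theta_k(\Psi^*\Phi)\le\delta$.

*Proof:* See Appendices A and B.

**Remark 1:** The two sides of (1) differ by a factor of at most $\sqrt{337}$, uniformly in $r$, $k$ and $\delta$. Their ratio tends to $1$ as $r/\sqrt K\to\infty$. In that range the trivial choice $\tilde\Phi=\Phi$ is asymptotically optimal in the worst case, even if $r/k\to0$.

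Solving (1) for $r$ gives the reach of any fixed biorthogonality threshold.

**Corollary 1:** In the setting of Theorem 1, let $0<\theta_0<\delta$.

1. If $r<\theta_0\sqrt K/\delta$, then every $\Phi$ with $\delta_k(\Phi)\le\delta$ has a dual with $\theta_r(\tilde\Phi^*\Phi)<\theta_0$.
2. If $r>\theta_0\sqrt{336K/(\delta^2-\theta_0^2)}$, then some $\Phi$ with $\delta_k(\Phi)\le\delta$ has $\theta_r(\tilde\Phi^*\Phi)>\theta_0$ for every dual.

The setting of [5] is a random matrix with $\mathrm E\Phi^*\Phi$ invertible, and the suggested dual is $\Phi(\mathrm E\Phi^*\Phi)^{-1}$. The obstruction occurs in that setting too.

**Theorem 2:** Let $0<\theta_0<\delta<1$. There are $C,c>0$, depending only on $\theta_0$ and $\delta$, with the following property. For every $k\ge2$ there are $N\in[k^2,Ck^2]$ and a positive definite $\Sigma\in\mathbb R^{N\times N}$ such that, if
$$Ck\ln N\le m\le N/2$$
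and $\Phi$ has $m$ independent $\mathcal N(0,\Sigma/m)$ rows, then with probability at least $1-3e^{-cm}$ both of the following hold:

1. $\delta_k(\Phi)\le\delta$.
2. $\theta_r(\tilde\Phi^*\Phi\Lambda)>\theta_0$ for every $r\ge C\sqrt k$, every $\tilde\Phi$, and every invertible diagonal $\Lambda$.

*Proof:* See Appendix C.

**Remark 2:** Taking $\tilde\Phi=P^*P\Phi\Lambda$ gives $\delta_r(P\Phi\Lambda)>\theta_0$ for all $P$ and $\Lambda$. Thus Theorem 2 also limits the weight optimization of [9]. The covariance $\Sigma$ is well conditioned on $k$-sparse vectors, but it is nearly singular on some dense ones.

**Remark 3:** The constant $\vartheta_s$ has a direct meaning for the thresholding map $u\mapsto H_s(u+\mu\tilde\Phi^*(y-\Phi u))$ used in step 6 of ObSTP. Let $v$ be supported in a set $S$ of size $s$. Take $x$ supported on $S$ with sufficiently large entries, and put $y=\Phi x$ and $u=x-v$. Then $H_s$ selects $S$, and the error changes from $v$ to $((I-\mu\tilde\Phi^*\Phi)v)_S$. So the worst-case one-step contraction factor of this map is at least $\vartheta_s(\Phi)$, for every dual and every $\mu$.

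## IV. Numerical Illustration

The table evaluates Corollary 1 at $\theta_0=0.535$ and $r=3s\le k$, for matrices with $\delta_k\le\delta$. Its entries are rounded conservatively and involve no simulation. The last column uses [6, Theorem 1.1]: $\ell_1$ minimization recovers all $s$-sparse signals if $\delta_{ts}<\sqrt{(t-1)/t}$ for some $t\ge4/3$.

| $\delta$ | A dual with $\theta_{3s}<0.535$ always exists | Some matrix has no such dual | $\ell_1$ always succeeds |
|---|---|---|---|
| 0.55 | $s\le0.27\sqrt k$ | $s\ge22\sqrt k$ | $s<0.69k$ |
| 0.60 | $s\le0.23\sqrt k$ | $s\ge9.7\sqrt k$ | $s<0.64k$ |
| 0.70 | $s\le0.18\sqrt k$ | $s\ge5.2\sqrt k$ | $s<0.51k$ |
| 0.90 | $s\le0.08\sqrt k$ | $s\ge2\sqrt k$ | $s<0.19k$ |

In each row, $\ell_1$ minimization is guaranteed for $s<K$, while the biorthogonality condition can be guaranteed only up to order $\sqrt K$.

## V. Conclusion

In the worst case, an oblique dual can lower a fixed restricted isometry constant by a fixed amount only if the order drops from $k$ to about $\sqrt k$, and such a drop suffices. This limits the guarantee of ObSTP, and every other guarantee that assumes a fixed bound below $1$ on a restricted biorthogonality constant.

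Two questions remain open here. The first is whether there are such matrices on which ObSTP itself fails for every dual. The second concerns noise. The dual built in Appendix A has norm at most $\sqrt{2s(1+\delta)}/(1-\delta)$ on $2s$-sparse unit vectors. This norm enters the perturbation term of [5], and we do not know whether the factor $\sqrt s$ can be removed.

## VI. Appendix

### A. The upper bound in Theorem 1

Assume $\theta_k(\Psi^*\Phi)\le\delta$. The choice $\tilde\Phi=\Psi$ gives $\vartheta_r(\Phi)\le\delta$. For the other bound we combine the duality of [7] with the splitting used in [6].

Choose $\nu$ so that $\|\Psi x\|\le\nu\|x\|$ for all $k$-sparse $x$. If $\Psi=\Phi$, we may take $\nu=\sqrt{1+\delta}$. Fix an index $i$. We claim that every $v\in\mathbb R^N$ satisfies
$$|v_i|\le\lambda\sum_{l\ne i}|v_l|+\frac{\nu}{1-\delta}\|\Phi v\|,\qquad\lambda=\frac{\tau(\delta)}{\sqrt{k-1}}.\tag{2}$$

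We may assume $v_i\neq0$. Put
$$a=\frac1{k-1}\sum_{l\ne i}|v_l|,\qquad b=a\sqrt{k-1},\qquad T=\{i\}\cup\{l:|v_l|>a\}.$$
Then $|T|\le k$, $\|v_{T^c}\|_\infty\le a$ and $\|v_{T^c}\|_1\le(k-|T|)a$. By Lemma 1, $v_{T^c}$ is a convex combination of $(k-|T|)$-sparse vectors $u$ supported outside $T$, each with $\|u\|\le b$. For each of them,
$$\langle v_T,\Psi^*\Phi(v_T+u)\rangle\ge\|v_T\|^2-\delta\|v_T\|\sqrt{\|v_T\|^2+b^2}.$$
The corresponding average of the left sides is $\langle\Psi v_T,\Phi v\rangle\le\nu\|v_T\|\|\Phi v\|$. Therefore
$$f(\|v_T\|)\le\nu\|\Phi v\|,\qquad f(t)=t-\delta\sqrt{t^2+b^2}.$$
The function $f$ vanishes at $\tau(\delta)b$ and has slope at least $1-\delta$. Hence $\|v_T\|\le\tau(\delta)b+\nu\|\Phi v\|/(1-\delta)$, which proves (2).

The right side of (2) is the support function of the compact convex set
$$\{g+\Phi^*\psi:\ g_i=0,\ \|g\|_\infty\le\lambda,\ \|\psi\|\le\nu/(1-\delta)\}.$$
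By the separation theorem, this set contains $e_i$. Take the corresponding $\psi$ as the $i$th column of $\tilde\Phi$, and do this for every $i$. Then $\tilde\Phi^*\Phi$ has unit diagonal, and its other entries have magnitude at most $\lambda$. Since $r\le k$,
$$\theta_r(\tilde\Phi^*\Phi)\le(r-1)\lambda\le\frac{r\,\tau(\delta)}{\sqrt k}=\frac{\delta r}{\sqrt K}.\qquad\blacksquare$$

### B. The lower bound in Theorem 1

Let $A$ be the output of Construction 1. We first bound its restricted eigenvalues.

**Lemma 2:** Suppose that $\eta=k/q^2\le1/4$. Put
$$\varepsilon=\frac{\eta}{L-1},\qquad h=1+\frac{d^2\eta}2,\qquad g=\sqrt{h^2-\sigma^2}.$$
Then every $k$-sparse $x$ satisfies
$$(1-\varepsilon)(h-g)\|x\|^2\le\|Ax\|^2\le(1+\varepsilon)(h+g)\|x\|^2.\tag{3}$$

*Proof:* The diagonal blocks of $W^*W$ are identities. For $i\ne j$, the block $U_iU_j$ acts as $F$ on two different factors, so its entries are $0$ or $\pm q^{-2}$. Hence $\delta_k(W)\le\eta$.

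Write $x=(z,u)$ and $\|Wu\|=\omega\|u\|$, taking $\omega=1$ if $u=0$. Then $|\omega^2-1|\le\eta$. Since $\|\Pi u\|^2=\|Wu\|^2/L$,
$$\|Ax\|^2=\|\sigma z-dWu\|^2+\Big(1+\frac{1-\omega^2}{L-1}\Big)\|u\|^2.$$
Thus $\|Ax\|^2$ lies between $(1-\varepsilon)Q$ and $(1+\varepsilon)Q$, where $Q=\|\sigma z-dWu\|^2+\|u\|^2$.

By the triangle inequality, $Q$ lies between the values at $(\|z\|,-\|u\|)$ and $(\|z\|,\|u\|)$ of the quadratic form with matrix
$$\begin{pmatrix}\sigma^2&\sigma d\omega\\ \sigma d\omega&1+d^2\omega^2\end{pmatrix}.$$
This positive definite matrix has determinant $\sigma^2$ and trace $2+d^2(\omega^2-1)\le2h$. Its larger eigenvalue is therefore at most $h+g$, and its smaller one is at least $\sigma^2/(h+g)=h-g$. $\blacksquare$

Next we write each $U_j$ as a sum of sparse rank-one matrices.

**Lemma 3:** Let $p\le q$ be a power of two, and put $\xi=p/q$. For each $j$ there is a finite family $\mathcal F_j$ of pairs $(\alpha,\beta)$ of $p$-sparse unit vectors in $\mathbb R^n$ such that
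$$\sum_{\mathcal F_j}\alpha\alpha^*=\sum_{\mathcal F_j}\beta\beta^*=\xi^{-2}I,\qquad\sum_{\mathcal F_j}\alpha\beta^*=\xi^{-1}U_j.$$

*Proof:* We first treat $F$. Partition $\{1,\dots,q\}$ into $\xi^{-1}$ blocks of size $p$, and let $P_B$ be the coordinate projection onto a block $B$. For indices $a,b$ and blocks $B,B'$, put
$$\alpha=\xi^{-1/2}\,e_a\otimes P_BHe_b,\qquad\beta=\xi^{-1/2}\,P_{B'}He_a\otimes e_b.$$
These are $p$-sparse unit vectors. Summing over $a,b,B,B'$ gives
$$\sum\alpha\beta^*=\xi^{-1}\Big(\sum_ae_ae_a^*H\Big)\otimes\Big(\sum_bHe_be_b^*\Big)=\xi^{-1}F,$$
$$\sum\alpha\alpha^*=\xi^{-2}\,I\otimes\sum_BP_BHH^*P_B=\xi^{-2}I.$$
The same computation applies to $\sum\beta\beta^*$.

For $U_j$, place $\alpha$ and $\beta$ in the $j$th factor and tensor them with every choice of coordinate vectors in the other factors. Use the same choice for both vectors, except that the last coordinate is swapped for $\alpha$. $\blacksquare$

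**Lemma 4:** With $p$ and $\xi$ as in Lemma 3,
$$\vartheta_{2p}(A)\ge\frac{d\xi}{\sqrt{d^2\xi^2+\sigma^2}}=\Big(1+\frac1{\xi^2\tau(d)^2}\Big)^{-1/2}.$$

*Proof:* Let $\iota_j$ insert a vector of $\mathbb R^n$ into the $j$th block of $\mathbb R^{Ln}$. For every $j$ and every $(\alpha,\beta)\in\mathcal F_j$, form the test pair
$$w=(\beta,0),\qquad x=(d\xi\beta,\ \sigma\iota_j\alpha).\tag{4}$$
The two vectors are supported in a common set of at most $2p$ indices, and
$$\|w\|=1,\qquad\|x\|^2=d^2\xi^2+\sigma^2,\qquad\langle w,x\rangle=d\xi.$$
By Lemma 3, summing over all test pairs gives
$$Z:=\sum xw^*=\xi^{-1}\begin{pmatrix}dL\,I&0\\ \sigma W^*&0\end{pmatrix}.$$
Since $WW^*=LI$ and $(I-\Pi)W^*=0$, we have $AZ=0$.

Let $\tilde\Phi$ be any dual and put $M=\tilde\Phi^*A$. Then
$$\sum\langle w,Mx\rangle=\operatorname{tr}(\tilde\Phi^*AZ)=0.$$
So some test pair has $\langle w,Mx\rangle\le0$. For that pair,
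$$d\xi\le\langle w,x\rangle-\langle w,Mx\rangle\le\theta_{2p}(M)\sqrt{d^2\xi^2+\sigma^2}.\qquad\blacksquare$$

*Choice of parameters.* Let $p$ be the largest power of two with $2p\le r$, so that $p>r/4$. Let $q$ be the smallest power of two with $q\ge\max\{p,2\sqrt k\}$. Then $\eta=k/q^2\le1/4$, and either $q=p$ or $q^2<16k$. Define $d$ and $L$ by
$$\tau(d)^2=\frac{\tau(\delta)^2}{1+5\eta},\qquad L=1+\lceil1/d\rceil.$$

Denote the two constants in (3) by $\lambda_-$ and $\lambda_+$, and put $\Phi=\sqrt{2/(\lambda_++\lambda_-)}\,A$. Then
$$\delta_k(\Phi)\le\delta':=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},\qquad\tau(\delta')=\frac{\lambda_+-\lambda_-}{2\sqrt{\lambda_+\lambda_-}}=\frac{g+\varepsilon h}{\sigma\sqrt{1-\varepsilon^2}}.$$
We have $\varepsilon\le d\eta$, $h\le1+\eta/2$ and $g^2=d^2+d^2\eta+d^4\eta^2/4\le d^2(1+\eta/2)^2$. Therefore
$$\tau(\delta')^2\le\tau(d)^2\,\frac{(1+\eta/2)^2(1+\eta)}{1-\eta}\le\tau(d)^2(1+5\eta)=\tau(\delta)^2.$$
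The second inequality reduces to $25\eta+\eta^2\le8$, which holds for $\eta\le1/4$. Thus $\delta_k(\Phi)\le\delta$.

Finally,
$$\frac{1+5\eta}{\xi^2}=\frac{q^2+5k}{p^2}\le1+\frac{21k}{p^2}\le1+\frac{336k}{r^2}.$$
Multiplying a matrix by a nonzero scalar does not change $\vartheta_r$, and $r\ge 2p$. So Lemma 4 gives
$$\vartheta_r(\Phi)^{-2}\le1+\Big(1+\frac{336k}{r^2}\Big)\frac{1-\delta^2}{\delta^2}=\frac{1+336K/r^2}{\delta^2}.$$
This is the lower bound in (1). The matrix $\Phi$ also belongs to the larger class in Theorem 1, with $\Psi=\Phi$. $\blacksquare$

### C. Proof of Theorem 2

Fix $\theta_0<d<d_1<d_2<\delta$, depending only on $\theta_0$ and $\delta$. Use Construction 1 with $L=2$.

As $\eta\to0$, the constants in (3) tend to $1-d$ and $1+d$. Hence there is $\eta_0\in(0,1/4]$, independent of $k$, such that $3k/q^2\le\eta_0$ implies $\delta_{3k}(A)\le d_1$. Take the smallest power of two $q$ with this property. Then
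$$12k\le q^2\le12k/\eta_0,\qquad N=3n=6q^4.$$

*Step 1: mixing the blocks.* Let $O$ be an orthogonal $3\times3$ matrix with first column $(1,1,1)^*/\sqrt3$. Put $R=O\otimes I_n$ and $A'=AR^*$. Both $R$ and $R^*$ have at most three nonzero entries in each column, so $\delta_k(A')\le d_1$.

Take the test pairs (4) with $p=q$, and put $w'=Rw$ and $x'=Rx$. Each new pair is supported in a common set of at most $6q$ indices. The matrix $Z'=\sum x'w'^*=RZR^*$ satisfies $A'Z'=0$.

Suppose that a $3\times3$ block matrix $X$ has diagonal blocks $c_0I,c_1I,c_1I$, and that its other blocks have zero diagonal. Then every diagonal entry of $RXR^*$ equals $(c_0+2c_1)/3$. By Lemma 3 and the zero diagonal of $U_j$, this applies to $\sum ww^*$, $\sum xx^*$ and $\sum xw^*$, with $(c_0,c_1)$ equal to $(2,0)$, $(2d^2,\sigma^2)$ and $(2d,0)$ respectively. Thus, for any invertible diagonal $\Lambda$ and $D=\operatorname{tr}\Lambda^{-2}$,
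$$\sum\|\Lambda^{-1}w'\|^2=\sum\|\Lambda^{-1}x'\|^2=\frac{2D}3,\qquad\sum\langle\Lambda^{-1}w',\Lambda^{-1}x'\rangle=\frac{2dD}3.\tag{5}$$

*Step 2: the covariance.* For $t\ge0$, put
$$\Sigma_t=A'^*A'+t^2I,\qquad\Phi_t=G_1A'+tG_2,$$
where $G_1,G_2$ are independent $m\times N$ matrices with independent $\mathcal N(0,1/m)$ entries. The rows of $\Phi_t$ are independent with law $\mathcal N(0,\Sigma_t/m)$.

Let $P_t$ be the orthogonal projection onto the row space of $\Phi_t$, and put $Y_t=P_tZ'$. Then $\Phi_tY_t=\Phi_tZ'$ and $Y_0=0$. Since $m\le N/2<\operatorname{rank}A'$, the matrix $\Phi_0$ almost surely has full row rank. Hence, almost surely, $P_t\to P_0$ and $Y_t\to0$ as $t\to0$.

Write $|Y|_1$ for the sum of the absolute values of the entries of $Y$. There are only finitely many $m\le N/2$. So we can fix one $t>0$, with $t^2\le d_2-d_1$, such that for each of them
$$|Y_t|_1<(d-\theta_0)/3\tag{6}$$
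holds with probability at least $1-e^{-N}$. Set $\Sigma=\Sigma_t$ and $\Phi=\Phi_t$.

*Step 3: no dual exists.* Assume (6). Suppose that $M=\tilde\Phi^*\Phi\Lambda$ has $\theta_r(M)\le\theta_0$ for some $r\ge6q$. Then the entries of $M$ have magnitude at most $2$, so those of $\Lambda^{-1}M\Lambda^{-1}$ have magnitude at most $2D$. Therefore
$$\sum\langle\Lambda^{-1}w',M\Lambda^{-1}x'\rangle=\operatorname{tr}(\Lambda^{-1}\tilde\Phi^*\Phi Z')=\operatorname{tr}(\Lambda^{-1}M\Lambda^{-1}Y_t)\le2D|Y_t|_1.$$
On the other hand, Definition 2, the Cauchy–Schwarz inequality and (5) show that the same sum is at least $2D(d-\theta_0)/3$. This contradicts (6).

*Step 4: the restricted isometry constant.* Every $k\times k$ principal submatrix $\Sigma_{SS}$ has its eigenvalues in $[1-d_2,1+d_2]$. The columns of $\Phi$ indexed by $S$ have the law of $G\Sigma_{SS}^{1/2}$, where $G$ is $m\times k$ with independent $\mathcal N(0,1/m)$ entries. By [11, Theorem II.13], all singular values of $G$ are within $\sqrt{k/m}+\gamma$ of $1$, except with probability at most $2e^{-m\gamma^2/2}$.

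Choose $\gamma\in(0,1/2)$ such that
$$(1+2\gamma)^2(1+d_2)\le1+\delta,\qquad(1-2\gamma)^2(1-d_2)\ge1-\delta.$$
If $m\ge4\gamma^{-2}k\ln N$, then $\sqrt{k/m}\le\gamma$. A union bound over at most $N^k$ sets $S$ gives $\delta_k(\Phi)\le\delta$, except with probability at most $2e^{-m\gamma^2/4}$. Together with (6), this proves the theorem with $c=\gamma^2/4$ and a sufficiently large $C$. $\blacksquare$
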